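# On the worst-case cost of hypergraph edge elimination with cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hermitian matrix can be diagonalized by a sequence of rank-1 modifications. Kahl and Lang predict the number of secular equation roots in such a sequence by eliminating edges in a hypergraph, assuming that no entry vanishes by cancellation. In this paper we allow arbitrary modifications and all cancellation, at unit cost per root and per deflating rotation. For special matrices this saves a polynomial factor over eliminating the edges of the graph. For trees, however, we prove that only a constant factor can be saved over hypergraph edge elimination in the worst case: we determine the largest cost of a matrix whose graph is any given tree, up to an absolute constant factor. It follows that every connected graph with $n$ nodes and maximum degree $\Delta\ge2$ carries a matrix of cost $\Omega(n\log n/\log\Delta)$. In particular, tridiagonal divide-and-conquer is worst-case optimal in this model up to a constant factor.

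## 1 Introduction

The divide-and-conquer method [5] diagonalizes a Hermitian tridiagonal matrix of order $n$ by rank-1 modifications. Each of them leads to a secular equation [4], and at most $n\lceil\log_2n\rceil$ roots are needed in total. Kahl and Lang [10] extended the method to arbitrary sparsity patterns. They showed that the number of roots can be predicted by a symbolic elimination of hyperedges, and they proposed orderings that reduce it. Related factorizations of eigenvector matrices are used in graph signal processing [8].

The symbolic count is closely related to objectives from hierarchical clustering [6, 9]. For a chain its minimum is $n\log_2n+O(n)$. But the count assumes that the transformed vectors contain no cancellation zeros [10, Section 4], whereas deflation profits from exactly such zeros, and the modifications can be chosen so as to produce them. Symbolic lower bounds therefore do not tell us how far the method can be improved.

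In this work we prove lower bounds without that assumption. Section 2 defines the cost model and gives a lattice example in which cancellation reduces the cost from $\Omega(n^{3/2})$ to $n\log_2n$.

Our potential function is the matrix entropy of Ailon, who used it to show that the Fourier transform requires $\Omega(n\log n)$ operations on pairs of coordinates [1, 2]. For a step involving $N$ coordinates his argument bounds the entropy gain by $N\log_2N$, which yields only a linear bound on the number of roots. In Section 3 we show that a secular equation with $N$ roots gains only $O(N)$. Section 4 deduces tight bounds for exact and approximate diagonalization of the chain.

The main task is to find matrices of large eigenvector entropy on an arbitrary tree, where no symmetry is available. This is done in Section 5. In Section 6 we obtain our main result: the worst-case cost for a tree $T$ with at least two nodes is, up to an absolute constant factor,
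$$\gamma(T)=\sum_v w_v\log_2\frac{2n_v}{w_v}.\tag{1.1}$$
Here $T$ is rooted arbitrarily, $n_v$ is the size of the subtree $T_v$ rooted at $v$, and $w_v$ is $n_v$ minus the size of a largest child subtree ($w_v=1$ for a leaf). The upper bound is attained by a purely symbolic strategy. The lower bound holds for every graph with spanning tree $T$.

Throughout the paper logarithms are to base 2, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The graph of a Hermitian matrix $A$ has an edge $\{i,j\}$ whenever $i\ne j$ and $a_{ij}\neq0$.

## 2 Successive elimination with cancellation

The algorithm of [10] starts from a splitting
$$A=D_0+\sum_j\rho_jz_jz_j^H\tag{2.1}$$
with $D_0$ real diagonal and $\rho_j$ real. Step $j$ computes
$$D_{j-1}+\rho_j\tilde z_j\tilde z_j^H=Q_jD_jQ_j^H,\qquad \tilde z_j=(Q_1\cdots Q_{j-1})^Hz_j,$$
and is charged the number $N_j$ of nonzeros of $\tilde z_j$. The symbolic phase bounds $N_j$ by the size of a hyperedge.

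As usual, if two nonzeros of $\tilde z_j$ belong to equal diagonal entries, one of them is deflated by a plane rotation. Thus $N_j$ is the number of rotations plus the number of roots. This leads to the following model.

**Definition 2.1.** A *scheme* is a product of unitary $n\times n$ matrices of the following kinds.

1. A *secular factor* of order $N$ is the identity outside $N$ coordinates. On these it is an eigenvector matrix of some $D+\rho zz^H$, where $\rho$ is real and $D$ is real diagonal with distinct entries. It costs $N$.
2. A *rotation* is any unitary matrix acting on two coordinates. It costs 1.
3. Permutations and unitary diagonal matrices are free.

Let $C(A)$ be the least cost of a scheme $Q$ for which $Q^HAQ$ is diagonal. Let $C(G)$ be the maximum of $C(A)$ over all Hermitian matrices with graph $G$.

We have $C(A)\le\sum_jN_j$ for every splitting and every ordering. A scheme may depend on the entries of $A$, and even on its eigenvectors, and finding it is free. Rotations must be charged because they generate all unitary matrices.

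We write $B_n$ for the adjacency matrix of the chain with $n$ nodes.

**Example 2.2.** Let $m\ge4$ be a power of two, let $n=m^2$, and let $A=B_m\otimes I+I\otimes B_m$. Its graph is the square lattice.

If the lattice edges are eliminated symbolically, the hyperedge of a step is the connected component containing that edge in the graph of edges eliminated so far. The first component with at least $n/3$ nodes has at most $2n/3$ nodes. Every node set of such a size has $\Omega(m)$ outgoing edges [3], and each of these later costs at least $n/3$. Every ordering therefore has symbolic cost $\Omega(n^{3/2})$.

Now use separation of variables. Let $B_m=D+\sum_j\rho_jz_jz_j^H$ be the divide-and-conquer splitting, with resulting eigenvector matrix $S$. Start from $D\otimes I+I\otimes D$. Apply first the modifications with vectors $z_j\otimes e_a$, and then those with vectors $Se_a\otimes z_j$, for $a=1,\dots,m$ and with coefficients $\rho_j$. This is a splitting of $A$. The first group produces $S\otimes I$, which turns the vectors of the second group into $e_a\otimes z_j$. The cost is at most $2m\cdot m\log m=n\log n$.

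## 3 Entropy of the eigenvectors of modified matrices

Put $\eta(a)=-a\log a$, with $\eta(0)=0$. Following [1], the *entropy* of a matrix or vector $U$ is
$$\Phi(U)=\sum_{k,i}\eta(|U_{ki}|^2).$$
A unit vector $x$ satisfies $\Phi(x)\ge-\log\|x\|_\infty^2$.

**Theorem 3.1.** Let $r\ge1$, and let $D$ be a real diagonal matrix of order $N$ in which no diagonal value occurs more than $2r$ times. Let $D+R=V\Lambda V^H$ be a unitary eigendecomposition, where $R$ is Hermitian of rank at most $r$. Then every $U\in\mathbb C^{n\times N}$ with orthonormal columns satisfies
$$|\Phi(UV)-\Phi(U)|\le N(\log r+45).$$

For the proof we form a weighted bipartite graph on a set $\mathcal L$ of $2N$ labels. An *old* label $i$ has position $d_i$, a *new* label $j$ has position $\lambda_j$, and the edge $ij$ has weight $|V_{ij}|^2$. Every label has weighted degree 1. The eigenvalues of $D+R$ have multiplicity at most $3r$, so at most $5r$ labels share a position.

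We cut this graph at random after a conformal map, an idea familiar from geometric separators [11].

**Lemma 3.2.** Every set $I$ of $m>15r$ labels can be split into two parts of size at most $2m/3$ such that the edges between them have total weight at most $\frac52\sqrt{rm}$.

*Proof.* Let $[x_0-h/2,x_0+h/2]$ be a shortest interval containing at least $m/3$ labels of $I$. Then $h>0$. By minimality, each of $[x_0-h,x_0)$ and $[x_0,x_0+h)$ contains fewer than $m/3$ labels of $I$. Put
$$\xi(x)=\frac{x-x_0-\mathrm ih}{x-x_0+\mathrm ih},\qquad\text{so that}\qquad\operatorname{Re}\xi(x)=\frac{(x-x_0)^2-h^2}{(x-x_0)^2+h^2}.$$
For every $\tau\in(-3/5,0)$, between $m/3$ and $2m/3$ labels of $I$ satisfy $\operatorname{Re}\xi\le\tau$.

The matrix $\xi(D)V-V\xi(\Lambda)$ arises from $DV-V\Lambda=-RV$ by scaling rows and columns. It has rank at most $r$ and norm at most 2, hence Frobenius norm at most $2\sqrt r$. The weight inside $I$ is at most $m/2$. For uniformly random $\tau$, the Cauchy–Schwarz inequality bounds the expected weight of the cut by
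$$\frac53\sum_{i,j\in I}|V_{ij}|^2\,|\xi(d_i)-\xi(\lambda_j)|\le\frac53\sqrt{m/2}\cdot2\sqrt r<\frac52\sqrt{rm}.\qquad\square$$

*Proof of Theorem 3.1.* Starting from $\mathcal L$, use Lemma 3.2 to split every set $I$ with more than $2^{34}r$ labels into parts $I_0,I_1$. A split set belongs to *class* $s\ge0$ if
$$2^{34}r(3/2)^s<|I|\le2^{34}r(3/2)^{s+1}.$$
Sets of the same class are disjoint. The cuts made in class $s$ therefore have total weight at most $\frac52\cdot2N\cdot2^{-17}(2/3)^{s/2}$.

Let $\mathcal J_s$ be the family of parts of the sets of class $s$, and let $\partial J$ be the weight leaving $J$. An edge leaving a member of $\mathcal J_s$ was cut in class $s$ or higher, and it leaves at most two members. Summing the geometric series gives
$$\sum_{J\in\mathcal J_s}\partial J\le2N\cdot2^{-12}(2/3)^{s/2}.\tag{3.1}$$

Let $P_J$ be the orthogonal projector onto the columns of $U$ with old labels in $J$, and let $P'_J$ be that onto the columns of $UV$ with new labels in $J$. Denote their diagonals by $p_J$ and $p'_J$. The difference $P_J-P_J'$ has rank at most $|J|$, and
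$$\|P_J-P_J'\|_F^2=|J|-2\sum_{i,j\in J}|V_{ij}|^2=\partial J.$$
Bounding the diagonal by the trace norm gives $\|p_J-p'_J\|_1\le\sqrt{|J|\,\partial J}$. By (3.1) and Cauchy–Schwarz,
$$\sum_{J\in\mathcal J_s}\|p_J-p'_J\|_1\le2N\cdot2^{-6}(2/3)^{s/4}.\tag{3.2}$$

With $F(a,b)=\eta(a)+\eta(b)-\eta(a+b)$, telescoping yields
$$\Phi(U)=\sum_k\eta(p_{\mathcal L}(k))+\sum_{I\text{ split}}\sum_kF\big(p_{I_0}(k),p_{I_1}(k)\big)+\sum_{I\text{ unsplit}}\sum_k\Big[\sum_{i\in I\text{ old}}\eta(|U_{ki}|^2)-\eta(p_I(k))\Big].$$
The same formula holds for $UV$ with $p'$ and the new labels. The first sums agree because $P_{\mathcal L}=P'_{\mathcal L}$. Each bracket lies between 0 and $p_I(k)\log(2^{34}r)$, so both third sums lie in $[0,N(\log r+34)]$.

The function $F$ is nondecreasing and concave in each variable and vanishes on the axes. The standard bound on binary entropy gives $F(a,b)\le2\sqrt{ab}$. Hence
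$$|F(a,b)-F(a',b')|\le2\sqrt{|a-a'|\,b}+2\sqrt{a'\,|b-b'|}.$$
By Cauchy–Schwarz and (3.2), the contributions of class $s$ to the second sums differ by at most
$$2\Big(2N\sum_{J\in\mathcal J_s}\|p_J-p_J'\|_1\Big)^{1/2}\le\frac N2(2/3)^{s/8}.$$
These bounds sum to less than $11N$. $\square$

**Corollary 3.3.** A scheme with product $Q$ costs at least $\Phi(Q)/45$.

*Proof.* The identity has entropy zero. A secular factor of order $N$ changes $N$ columns of the accumulated product and adds at most $45N$. A rotation adds at most 2, as observed in [1]: it preserves the squared norm $a+b$ of each row of its two columns, and $0\le F(a,b)\le a+b$. The free factors preserve $\Phi$. $\square$

Let $\Phi_*(A)$ be the total entropy of the unit eigenvectors belonging to the simple eigenvalues of $A$. Then $C(A)\ge\Phi_*(A)/45$. Simple eigenpairs vary continuously, so $\Phi_*$ is lower semicontinuous. Replacing zeros by small nonzero entries, we obtain
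$$C(G)\ge\Phi_*(A)/45\quad\text{if the graph of $A$ is a spanning subgraph of $G$.}\tag{3.3}$$

## 4 The chain graph

The eigenvalues $\lambda_j=2\cos(j\pi/(n+1))$ of $B_n$ are simple, and the squared entries of its unit eigenvectors are at most $2/(n+1)$. Thus
$$\Phi_*(B_n)\ge n\log\frac{n+1}2.\tag{4.1}$$
Numerical deflation also discards small nonzero quantities. To cover it we need a bound for approximate eigenvectors.

**Lemma 4.1.** If $\|x\|\le1$ and $\|(B_n-fI)x\|\le\varepsilon$ for some real $f$, then $\|x\|_\infty^2\le17(1/n+\sqrt\varepsilon)$.

*Proof.* We may assume $\varepsilon>0$. Expansion in eigenvectors and Cauchy–Schwarz give
$$\|x\|_\infty^2\le\frac4{n+1}\sum_j\frac1{1+(\lambda_j-f)^2/\varepsilon^2}.$$
Since $|\lambda_i-\lambda_j|\ge4(i-j)^2/(n+1)^2$, an interval of length $\varepsilon$ contains at most $1+(n+1)\sqrt\varepsilon/2$ eigenvalues. Now use $2\sum_{i\ge0}(1+i^2)^{-1}<17/4$. $\square$

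**Theorem 4.2.** We have
$$\frac n{45}\log\frac{n+1}2\le C(B_n)\le n\lceil\log n\rceil.$$
For $0<\varepsilon\le1$, the least cost of a scheme $Q$ with $\|B_nQ-Q\Lambda\|_F\le\varepsilon\sqrt n$ for some real diagonal $\Lambda$ lies between
$$\frac n{90}\big(\log\min\{n,1/\varepsilon\}-11\big)\qquad\text{and}\qquad n\big\lceil\log\min\{n,\lceil2/\varepsilon^2\rceil\}\big\rceil.$$

*Proof.* The first statement follows from (4.1) and divide-and-conquer. For the second, let $\varepsilon_j$ be the residual norm of column $j$, so that $\sum_j\varepsilon_j^2\le n\varepsilon^2$. Lemma 4.1 and Jensen's inequality give
$$\Phi(Q)\ge-n\log\big(17(1/n+\sqrt\varepsilon)\big),$$
and Corollary 3.3 gives the lower bound. For the upper bound, delete every $\lceil2/\varepsilon^2\rceil$th edge and diagonalize the remaining blocks. $\square$

**Remark 4.3.** Suppose that the rank-$r$ factors of Theorem 3.1 are also admitted at cost $N$. Diagonalizing $B_n$ then still costs at least $n\log((n+1)/2)/(\log r+45)$, while recursive division into $r+1$ parts costs at most $n\lceil\log n/\log(r+1)\rceil$. Hence the coefficient of $\log r$ in Theorem 3.1 is best possible.

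We need one more family of chains. Let $J_\ell$ be the symmetric tridiagonal matrix of order $\ell$ with zero diagonal and off-diagonal entries
$$\beta_i=\sqrt{\frac{\ell^2-i^2}{4i^2-1}},\qquad1\le i<\ell.$$
Define $R_\ell(f)=f$ and $R_i(f)=f-\beta_i^2/R_{i+1}(f)$. The classical continued fraction for $\tan\ell\theta$ [12, Eq. 4.25.2] can be written as
$$R_1(-\cot\theta)=-\ell\cot\ell\theta.\tag{4.2}$$

**Lemma 4.4.** There is a constant $c_0>0$ such that $\Phi_*(J_\ell+\alpha e_1e_1^T)\ge c_0\,\ell\log\ell$ for all $\ell\ge4$ and all real $\alpha$.

*Proof.* The spectrum is simple, so we may sum the entropies of the rows of the eigenvector matrix. Let $\psi$ be a real unit eigenvector with eigenvalue $f$.

First let $\ell$ be large, and fix an index $v\in[\ell/3,2\ell/3]$. On $[\ell/4,3\ell/4]$ the $\beta_i$ lie between positive constants, and $\beta_{i+1}-\beta_i=O(1/\ell)$. Put $\chi_i=\max\{0,1-|i-v|/\sqrt\ell\}$ and $x_i=\chi_i\psi_i$. Then
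$$((J_\ell-fI)x)_i=\beta_{i-1}(\chi_{i-1}-\chi_i)\psi_{i-1}+\beta_i(\chi_{i+1}-\chi_i)\psi_{i+1}.$$
Both this vector and $(J_\ell-\beta_vB_\ell)x$ have norm $O(\ell^{-1/2})$. Lemma 4.1, applied with $f/\beta_v$, gives $\psi_v^2=O(\ell^{-1/4})$. Each row in the middle third therefore has entropy at least $\frac14\log\ell-O(1)$.

For each of the finitely many remaining $\ell$, eliminate $f$ from the last two eigenvector equations:
$$\beta_{\ell-1}\psi_{\ell-1}^2=\beta_{\ell-2}\psi_{\ell-2}\psi_\ell+\beta_{\ell-1}\psi_\ell^2.$$
The unit vectors satisfying this form a compact set that is independent of $\alpha$ and omits $\pm e_\ell$. So $\psi_\ell^2$ is bounded away from 1, and the entropy of the last row is bounded away from 0. $\square$

## 5 Acyclic matrices with delocalized eigenvectors

We now construct matrices of large entropy on a tree $T$ with $n$ nodes and root $o$. The idea is to nest the chains $J_\ell$ inside $T$ by means of (4.2). Many such nested structures can share the same edges if they use different narrow intervals of the spectrum.

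Let $A$ be real symmetric with graph contained in $T$. We use the classical recursion for acyclic matrices; cf. [7, 13]. Eliminating $\lambda I-A$ from the leaves gives the pivots
$$s_v(\lambda)=\lambda-a_{vv}+\sum_{u\text{ child of }v}g_u(\lambda),\qquad g_u=-a_{vu}^2/s_u.\tag{5.1}$$
Call a real $\lambda$ *regular* if $s_v(\lambda)$ is finite and nonzero for all $v\neq o$. Only finitely many values are not regular.

For regular $\lambda$, set $\psi_o=1$ and $\psi_u=a_{vu}\psi_v/s_u$ for each child $u$ of $v$. Then $(\lambda I-A)\psi=s_o(\lambda)e_o$. Thus $\lambda$ is an eigenvalue of $A+\alpha e_oe_o^T$ for $\alpha=s_o(\lambda)$. It is simple, since deleting the root from $\lambda I-A$ leaves a nonsingular matrix.

Differentiating (5.1) shows inductively that $\sum_{x\in T_v}\psi_x^2=\psi_v^2s_v'$. Consequently $\psi_x^2/\|\psi\|^2$ is the probability that the following *walk* ends at $x$. It starts at $o$, and at $v$ it
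$$\text{stops with probability }1/s_v'\quad\text{and moves to the child $u$ with probability }g_u'/s_v'.\tag{5.2}$$

**Definition 5.1.** Let $K$ be a subtree containing $o$. For every $v\in K$ with children outside $K$, merge all these children and their descendants into one leaf $p$, called a *port*. Let $m_p$ be the number of merged nodes, and let $g_p$ be the sum of the $g_u$ over the merged children. The resulting tree is denoted by $K^*$.

The next lemma is a form of Duarte's inverse eigenvalue construction [7].

**Lemma 5.2.** By choosing the entries in a port $p$ and on the edges joining it to $K$, one can make $g_p$ equal to any function $-\sum_{i=1}^m\omega_i/(\lambda-\nu_i)$ with $0\le m\le m_p$, real $\nu_i$ and $\omega_i>0$.

*Proof.* Combine terms with equal poles. Distribute the terms among the merged children $u$ of $v$, at most $n_u$ to each. If $u$ receives none, put $a_{vu}=0$. Otherwise let $a_{vu}^2$ be the sum of its $\omega_i$. The required pivot $s_u=-a_{vu}^2/g_u$ then has the form $\lambda-a-\sum_i\omega_i'/(\lambda-\nu_i')$, with one pole fewer and all $\omega_i'>0$. Put $a_{uu}=a$ and continue with the children of $u$. $\square$

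**Definition 5.3.** *Balanced* sets of leaves of a rooted tree are defined recursively. A single leaf is balanced. Let $v_1,\dots,v_\ell$, with $\ell\ge4$, be nodes each of which is a proper ancestor of the next. Let $u_i$ be a child of $v_i$, such that the subtrees rooted at the $u_i$ are disjoint. If these subtrees contain balanced sets $X_1,\dots,X_\ell$ of equal size, then $\bigcup_iX_i$ is balanced.

We first treat one balanced set $X$ of ports in a simplified recursion. By a *Möbius map* we mean $t\mapsto(at+b)/(ct+d)$ with real coefficients and $ad-bc>0$. Fix $\lambda_0\ge n+1$. Choose Möbius maps $\hat g_p(t)$ for $p\in X$, put $\hat g_p=0$ for the other ports, and define
$$\hat s_v=\lambda_0+\sum_{u\text{ child of $v$ in }K^*}\hat g_u,\qquad\hat g_v=-1/\hat s_v\qquad(v\in K).\tag{5.3}$$
The associated walk moves from $v$ to $u$ with probability $\hat g_u'/\hat s_v'$ and ends in $X$.

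If all children of $v$ have values $\hat g_u\in[-1,0]$, then also $\hat g_v\in[-1,0]$. Subtrees that miss $X$ therefore contribute constants in $[-1,0]$, and we obtain the following fact.

> $(*)$ Suppose that $u$ lies in the subtree of $v$, and that their subtrees contain the same nonempty part of $X$. Then $\hat g_v=M(\hat g_u)$ for a Möbius map $M$ that does not depend on the chosen $\hat g_p$ and has $M(0)\ne\infty$.

Write $t=\tan y$. Let $\mathcal F_k$ be the family of rational functions of $t$ of the form $M(\tan ky)$, with $M$ a Möbius map. Equivalently, its members are the functions $\tau-\sigma\cot(ky+\varphi)$ with $\sigma>0$ and real $\tau,\varphi$.

**Lemma 5.4.** Let $X$ be a balanced set of $k$ ports in the subtree of a node $v$ of $K^*$, and let $g\in\mathcal F_k$. The maps $\hat g_p$ can be chosen so that $\hat g_v=g$ and the following holds. If $E(y)$ is the Shannon entropy of the endpoint of the walk from $v$, then
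$$\sum_{j=1}^kE(y+j\pi/k)\ge c_0\,k\log k\tag{5.4}$$
for all but finitely many $y$ modulo $\pi$.

*Proof.* For $k=1$, invert the map in $(*)$. Otherwise use the notation of Definition 5.3 and put $k'=k/\ell$. By $(*)$ it suffices to make $\hat s_{v_1}$ equal to a prescribed member of $\mathcal F_k$. By (4.2) this member can be written as
$$\sigma_1R_1(f)+\tau_1,\qquad f=-\cot(k'y+\varphi),\quad\sigma_1>0.$$

For $i<\ell$, consider the child of $v_i$ that leads to $v_{i+1}$. By $(*)$ its contribution to $\hat s_{v_i}$ is a Möbius map of $\hat s_{v_{i+1}}$ that is finite at infinity. It therefore equals
$$\kappa_i-\frac{\mu_i}{\hat s_{v_{i+1}}-\tau_{i+1}}$$
with fixed real $\kappa_i,\tau_{i+1}$ and $\mu_i>0$. Define $\sigma_{i+1}=\mu_i/(\sigma_i\beta_i^2)$. If $\hat s_{v_{i+1}}=\sigma_{i+1}R_{i+1}(f)+\tau_{i+1}$, the contribution is $\kappa_i-\sigma_i\beta_i^2/R_{i+1}(f)$. Working upwards from $i=\ell$, we obtain
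$$\hat s_{v_i}=\sigma_iR_i(f)+\tau_i\qquad(1\le i\le\ell),$$
provided that each $\hat g_{u_i}$ equals $\sigma_if$ plus a suitable constant. These functions lie in $\mathcal F_{k'}$, so the induction hypothesis realizes them. Let $E_i$ be the corresponding entropies.

At $v_i$ the walk enters $u_i$ with probability $1/R_i'(f)$. This is the stopping probability (5.2) for the chain $J_\ell$ rooted at its first node, whose pivots are the $R_i$. If $\psi(f)$ denotes the corresponding unit vector, the chain rule for entropy gives
$$E(y)=\Phi(\psi(f))+\sum_{i=1}^\ell\psi_i(f)^2E_i(y).$$

Modulo $\pi$, the points $y+j\pi/k$ form $\ell$ groups of $k'$ points with spacing $\pi/k'$. The function $f$ is constant on each group. Apart from finitely many $y$, its $\ell$ values are finite, distinct and regular for $J_\ell$, and by (4.2) they give the same value $\alpha=R_1(f)$. They are thus all the eigenvalues of $J_\ell+\alpha e_1e_1^T$. Apply Lemma 4.4 to the first term and the induction hypothesis to each group. The sum in (5.4) is then at least
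$$k'c_0\,\ell\log\ell+\ell\,c_0\,k'\log k'=c_0\,k\log k.\qquad\square$$

Next we realize many balanced sets in a single matrix.

**Theorem 5.5.** Let $X_1,X_2,\dots$ be a finite list of balanced sets of ports, of sizes $k_1,k_2,\dots$. Suppose that each port $p$ belongs to at most $m_p/2$ of them. Then there is a real symmetric matrix $A$ with graph contained in $T$ and
$$\Phi_*(A)\ge c_0\sum_bk_b\log k_b-1.$$

*Proof.* Apply Lemma 5.4 to $X_b$ with $v=o$, with any $g\in\mathcal F_{k_b}$, and with $\lambda_b=n+b$ in place of $\lambda_0$. A shift of $y$ preserves $\mathcal F_{k_b}$ and (5.4). We may therefore assume that no $\hat g_p$ has its pole at $t=\infty$. For $p\in X_b$ we then have $\hat g_p(t)=\kappa-\mu/(t-\tau)$, where $\mu>0$ and the parameters depend on $p$ and $b$.

On $K$, let the diagonal entries be 0 and the edge entries be 1. For $\varepsilon>0$, let $g_p$ be the sum, over all $b$ with $p\in X_b$, of
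$$-\frac{\varepsilon^2\mu}{\lambda-\lambda_b-\varepsilon^2\tau}-\frac{\varepsilon\kappa^2}{\lambda-\lambda_b-\varepsilon\kappa},\tag{5.5}$$
omitting the second term if $\kappa=0$. There are at most $m_p$ terms, so Lemma 5.2 provides a matrix $A_\varepsilon$ with these functions.

Fix $b$, substitute $\lambda=\lambda_b+\varepsilon^2t$, and let $\varepsilon\to0$. Expression (5.5) tends to $\hat g_p(t)$, and the terms belonging to other sets tend to 0. Hence on $K^*$ the functions (5.1) converge to the functions (5.3) for $X_b$. The convergence is locally uniform for complex $t$ outside a finite set, so the derivatives in $t$ converge too. For real $t$ outside this set, the distribution of the endpoint of the walk (5.2), recorded in $K^*$, thus converges locally uniformly to that of Lemma 5.4.

Choose a real $\alpha$ such that, for every $b$, the $k_b$ solutions of $\hat s_o(t)=\alpha$ are finite and avoid all exceptional points. These solutions are simple and have the form $t=\tan(y_b+j\pi/k_b)$. For each of them, $s_o(\lambda)=\alpha$ has a real solution $\lambda=\lambda_b+\varepsilon^2(t+o(1))$. By (5.4), for small $\varepsilon$ the endpoint entropies at these distinct solutions sum to at least $c_0\sum_bk_b\log k_b-\frac12$.

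Fix such an $\varepsilon$. Since $s_o'>0$ at the solutions, a small change of $\alpha$ makes all of them regular, with a further loss of at most $\frac12$. They are then simple eigenvalues of $A=A_\varepsilon+\alpha e_oe_o^T$. Merging nodes into ports cannot increase entropy, so the eigenvectors have at least the stated total entropy. $\square$

## 6 Optimal elimination for trees

It remains to find enough balanced sets. A rooted tree is called *binary* if every node has at most two children.

**Lemma 6.1.** A binary tree with at least $256^s$ leaves contains a balanced set of size $4^s$.

*Proof.* The case $s=0$ is trivial, so let $s\ge1$. Descend from the root to a leaf, always entering a child with the most leaves. Let $y_1\ge y_2\ge\cdots$ be the leaf counts of the subtrees left aside, padded with zeros. If $y_{4^a}\ge256^{s-a}$ for some $1\le a\le s$, apply induction in the $4^a$ largest of these subtrees and take the union.

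Otherwise $y_{4^s}=0$, and
$$\sum_{i\ge4}y_i\le\sum_{a=1}^{s-1}3\cdot4^a\,256^{s-a}\le256^s/21.$$
Leaving aside any one of the three largest subtrees at most halves the current leaf count. The descent thus ends with at least $256^s(1/8-1/21)>1$ leaves, a contradiction. $\square$

**Theorem 6.2.** There is an absolute constant $c>0$ such that every connected graph $G$ with $n\ge2$ nodes and every rooted spanning tree $T$ of $G$ satisfy $C(G)\ge c\,\gamma(T)$. Moreover,
$$c\,\gamma(T)\le C(T)\le5\,\gamma(T).$$
The upper bound holds for a hypergraph edge elimination whose hyperedges and ordering depend only on $T$, without any cancellation.

*Proof.* We use heavy paths [14]. At each inner node, call one child with a largest subtree *heavy* and the others *light*. A light child $u$ of $v$ satisfies $n_u\le w_v$ and $n_u\le n_v/2$. The edges to heavy children partition the nodes into paths $P$. The subtree rooted at the top of $P$ has size $n_P=\sum_{v\in P}w_v$.

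*The upper bound.* In a subtree $S$, the off-diagonal entries of row and column $v$ form a matrix
$$e_va^H+ae_v^H=\tfrac12(e_v+a)(e_v+a)^H-\tfrac12(e_v-a)(e_v-a)^H.$$
Treat the components of $S-v$ first, and then these two modifications. Both hyperedges stay inside $S$, so together they cost at most $2|S|$.

Choose the nodes $v$ by recursively bisecting the top heavy path at a median for the weights $w_v$. Treat the detached light subtrees in the same way. A node $v\in P$, together with its light subtrees, takes part in at most $1+\log(n_P/w_v)$ bisections of $P$. The intervals $(n_v-w_v,n_v]$ with $v\in P$ tile $(0,n_P]$, so
$$\sum_{v\in P}w_v\log\frac{n_P}{n_v}\le\int_0^{n_P}\log\frac{n_P}z\,dz=n_P\log e.$$
The total cost is therefore at most $2(1+\log e)\gamma(T)<5\gamma(T)$.

*Lower bounds from paths.* A scheme of cost less than $n/2$ leaves a coordinate vector, up to a phase, among its columns. For connected $G$ this cannot be an eigenvector. Thus $C(G)\ge n/2$.

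Next put the matrix $B_{|P|}$ on each heavy path, shifted so that the spectra are disjoint. By (3.3) and (4.1), $\sum_P|P|\log|P|\le45\,C(G)+n$. We claim that
$$L:=\sum_v\log(2n_v)=O(C(G)).\tag{6.1}$$
Indeed, $L\le n+\sum_P|P|\log n_P$. A path with $|P|^2\ge n_P$ contributes at most $2|P|\log|P|$, and any other path at most $\sqrt{n_P}\log n_P$. The paths with $2^s\le n_P<2^{s+1}$ have disjoint subtrees, so there are at most $n/2^s$ of them. The contributions of the second kind therefore sum to $O(n)$, which proves (6.1).

*The choice of $K$.* Let $h(x)$ be the sum of $\log(2n_v/w_v)$ over all nodes $v$ at which the path from $o$ to $x$ enters a light child. Since $w_v-1$ nodes lie in the light subtrees of $v$, we have $\gamma(T)\le L+\sum_xh(x)$. Define
$$K=\{v:h(v)<\log n_v\}.$$
This set contains $o$ and is closed under taking ancestors, and $\sum_{v\in K}h(v)\le L$.

For $x\notin K$, let $\bar x$ be the first node outside $K$ on the path from $o$ to $x$. A step from $v$ to a light child $u$ increases $h$ by at most $2\log(n_v/n_u)$. Hence $h(x)\le h(\bar x)+2\log n_{\bar x}\le3h(\bar x)$, and
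$$\gamma(T)\le2L+3\sum_{x\notin K}h(\bar x).\tag{6.2}$$

*The choice of balanced sets.* Among the ports that contain at least two unused nodes, choose a balanced set whose size is a power of 4 and is as large as possible. Mark two nodes of each of its ports as used. Repeat until no such port remains. Let $k_b$ be the sizes of the chosen sets. Theorem 5.5 and (3.3) give
$$\sum_bk_b\log k_b=O(C(G)).\tag{6.3}$$
The port attached to $v\in K$ retains at most one unused node $x$, and $h(\bar x)\le h(v)+\log(2n_v)\le2\log(2n_v)$. The unused nodes thus contribute at most $2L$ to the sum in (6.2).

*The contribution of the used nodes.* Let $Y_k$ be the set of nodes used by sets of size $k$. By the greedy choice, the ports meeting $Y_k$ contain no balanced set of size $4k$. For $v$ in $K$ or a child of a node in $K$, put
$$Z(v)=\frac1{n_v}\sum_{x\in Y_k\cap T_v}2^{(h(\bar x)-h(v))/2}.$$
For $v\notin K$ we have $Z(v)\le1$. For $v\in K$ we have
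$$Z(v)=\sum_{u\text{ child of }v}q_uZ(u),\qquad q_u=\begin{cases}1-w_v/n_v,&u\text{ heavy},\\ n_u\sqrt{2/(n_vw_v)},&u\text{ light}.\end{cases}$$
Every $q_u$ is at most 1, and $\sum_uq_u\le1-w_v/n_v+\sqrt{2w_v/n_v}<2$. So $Z(v)$ is at most the sum of the two largest values $Z(u)$.

Starting at $o$, keep at each node of $K$ only these two children, and discard those with $Z(u)=0$. If $Y_k\neq\emptyset$, this gives a binary tree with at least $Z(o)$ leaves, each of the form $\bar x$ with $x\in Y_k$. Passing to ports merges at most pairs of sibling leaves. Lemma 6.1 now implies $Z(o)<2(4k)^4$, that is,
$$\sum_{x\in Y_k}2^{h(\bar x)/2}\le512\,nk^4.$$
Divide by $k^5$, sum over $k=1,4,16,\dots$, and use $\log z\le z$. This gives
$$\sum_k\sum_{x\in Y_k}\big(\tfrac12h(\bar x)-5\log k\big)\le700\,n.$$
Since $\sum_k|Y_k|\log k=2\sum_bk_b\log k_b$, the used nodes contribute at most $20\sum_bk_b\log k_b+1400\,n$ to the sum in (6.2). With (6.1), (6.3) and $n\le2C(G)$, we conclude that $\gamma(T)=O(C(G))$. $\square$

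**Corollary 6.3.** Every connected graph $G$ with $n\ge2$ nodes and maximum degree at most $\Delta$ satisfies
$$C(G)\ge\frac{c\,n\log n}{\log(3\Delta)}.$$
If $G$ has treewidth at most $w$, some ordering of its edges has symbolic cost at most $(w+1)\Delta\,n(1+\log n)$. For bounded $w$ and $\Delta$, eliminating the edges of $G$ in a suitable order is therefore worst-case optimal among all schemes, up to a constant factor.

*Proof.* In a rooted spanning tree $T$, telescoping gives
$$n\log n=\sum_v\Big(\log n_v+\sum_{u\text{ child of }v}n_u\log\frac{n_v}{n_u}\Big).$$
The heavy child contributes at most $w_v\log e$. The node $v$ itself and its light subtrees form at most $\Delta$ parts of total size $w_v$, so by concavity they contribute at most $w_v\log(\Delta n_v/w_v)$. Hence $n\log n\le\gamma(T)\log(e\Delta)$, and Theorem 6.2 applies.

For the upper bound use nested dissection. Every subgraph $S$ has a set of at most $w+1$ nodes whose removal leaves components of size at most $|S|/2$. Eliminate the at most $(w+1)\Delta$ edges incident with this set last, at cost at most $|S|$ each. $\square$

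The dependence of the lower bound on $\Delta$ cannot be improved, since a complete $d$-ary tree has $\gamma(T)=O(n\log n/\log d)$.

## 7 Concluding remarks

We have shown that, for every tree, a symbolic strategy attains the worst-case cost of diagonalization by rank-1 modifications up to an absolute constant factor. Neither a different splitting, nor cancellation, nor advance knowledge of the eigenvectors can improve on it by more. The same holds for connected graphs of bounded degree and bounded treewidth. For the chain, the bound $\Omega(n\log n)$ persists when a residual of order $n^{-\delta}$ is allowed, for any fixed $\delta>0$.

These bounds count roots and rotations in a factorization of the eigenvector matrix, whether or not the factors are multiplied out. They are not bounds on the arithmetic complexity of arbitrary eigensolvers, and particular matrices with a given graph may be much cheaper than the worst one. The constants have not been optimized.

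Finally, the entropy of a unitary matrix never exceeds $n\log n$, so it cannot prove a larger lower bound. In particular, our results do not determine $C(G)$ for the square lattice, where they give $\Omega(n\log n)$ and nested dissection gives $O(n^{3/2})$.
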